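# Coresets for Line-Sets Clustering: The Price of Small Angles

Claude

*Autonomous unpublished manuscript*

## Abstract

In line-sets clustering we are given $n$ sets of at most $m$ lines in $\mathbb R^d$, and each set pays for the distance between its lines and the nearest of $k$ point centers. Lotan, Sanches Shayda and Feldman (NeurIPS 2022) state that every input has an $\varepsilon$-coreset of size $O(d^2\varepsilon^{-2}\log^2 n)$ for fixed $k,m$. We show that this is false for all $k\ge1$ and $m\ge2$, even in the plane, and we prove a replacement.

The missing parameter is $\Lambda\approx\log(1/\theta)$, where $\theta$ is the smallest angle between non-parallel input lines. For fixed $k,m$, every input has a coreset of size
$$\tilde O\big(\Lambda^{\,k+\lfloor (m-1)(k-1)/k\rfloor}\,\varepsilon^{-2}\log n\big),$$
with no factor of $d$. It can be computed in $nd\log n\cdot\Lambda^{O(1)}$ time. For all $m\ge2$ the exponent of $\Lambda$ is within one of optimal. It is exactly optimal when $k$ divides $m-2$, which includes $m=2$ and $k=1$.

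## 1 Introduction

In $k$-median and $k$-means, each client is a point that pays its distance, or squared distance, to the nearest of $k$ centers. Both problems have been extended to clients that are lines [2], finite sets of points [3], and finite sets of lines [1]. We study the last extension.

**Line-sets clustering.** Let $\mathcal L$ be a family of $n\ge2$ nonempty sets, each of at most $m$ lines in $\mathbb R^d$, where $d\ge2$. Sets may repeat. A *query* is a nonempty set $C$ of at most $k$ points. For a fixed power $z>0$, put
$$D(L,C)=\min_{\ell\in L,\,c\in C}\operatorname{dist}(\ell,c),\qquad \operatorname{cost}(C)=\sum_{L\in\mathcal L}D(L,C)^z .$$

### 1.1 Motivation

A record with one unknown real attribute and one unknown categorical attribute is a set of axis-parallel lines. An image with several candidate pixels for a feature gives a set of viewing lines. These are the applications proposed in [1].

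Two lines per set can already prevent compression. For a large $M$, consider
$$L_j=\{\,y=M^{-j}x,\ \ y=M^{j}\,\},\qquad c_i=(M^{2i},0),\qquad i,j=1,\dots,n .$$
Up to a factor of $\sqrt2$, we have $D(L_j,\{c_i\})=M^{i-|i-j|}$. Almost the whole cost of $c_i$ therefore comes from $L_i$, and no set can be dropped. The example uses exponentially small angles. We ask how the coreset size depends on them.

### 1.2 Generalizations and computation models

**Definition 1.1 (Coreset).** A subfamily $\mathcal S\subseteq\mathcal L$ with weights $v\ge0$ is an *$\varepsilon$-coreset* if $\sum_{L\in\mathcal S}v(L)D(L,C)^z\in(1\pm\varepsilon)\operatorname{cost}(C)$ for every query $C$.

**Definition 1.2 (Angular precision).** $\Lambda$ is the least positive integer such that $\sin\angle(\ell,\ell')\ge2^{-\Lambda}$ for all non-parallel input lines $\ell,\ell'$.

This parameter restricts neither the positions of the lines nor the queries. Axis-parallel lines have $\Lambda=1$. Integer direction vectors in $[-\Delta,\Delta]^d$ give $\Lambda\le\lceil\log(d\Delta^2)\rceil$.

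Running times count arithmetic operations on reals. Losses other than powers are treated in Theorem 4.2.

### 1.3 Related work

The only previous bound for general line-sets that we know of is [1, Theorem 4.1]. It claims size $(m^{1.5}d\log n/\varepsilon)^2(2k)^{O(mk)}+\log(1/\delta)$. We identify a false step in its proof in Section 5.

Special cases need no angular parameter. For single lines, Marom and Feldman [2] give size $dk^{O(k)}\varepsilon^{-2}\log n$. Coresets of size quadratic in $d\log n/\varepsilon$ are known for sets of points [3] and for axis-parallel flats [4].

Projective clustering shows a pattern similar to ours. Har-Peled [5] ruled out small coresets for covering by two slabs, and Edwards and Varadarajan [6] obtained polylogarithmic ones for points on a grid. Geometrically growing scales also appear in the lower bounds of [8].

We use several existing ideas:

- sensitivity sampling [9, 10], and bounding sensitivities by repeatedly peeling the input [7];
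- grouping lines into *stars* through common points [1], which builds on [3];
- non-redundancy, which Brakensiek and Guruswami [11] showed to govern sparsification of $0/1$ costs, and of which our isolated families are a metric version;
- chaining for coresets [12], the nearest-point decomposition used in terminal embeddings [13], and perceptron-style covers [14].

### 1.4 Main contributions

Define
$$e^+=k+\Big\lfloor\frac{(m-1)(k-1)}k\Big\rfloor,\qquad e^-=k+\Big\lfloor\frac{(m-2)(k-1)}k\Big\rfloor .$$
Then $e^+-e^-\in\{0,1\}$, and $e^+=e^-$ exactly when $k$ divides $m-2$. For fixed $k,m$ we prove the following.

(i) Every input has an $\varepsilon$-coreset of size $\tilde O(\Lambda^{e^+}\varepsilon^{-2}\log n)$; see Theorem 4.1. Here $\tilde O(x)$ means $O(x\operatorname{polylog}x)$.

(ii) With an extra factor of $d$, one coreset serves all monotone losses of a given polynomial growth; see Theorem 4.2.

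(iii) For $m\ge2$, some planar inputs with $\Lambda=O(n^{1/e^-}\log n)$ have no coreset smaller than $n$; see Theorem 5.1. Hence no bound $\Lambda^\gamma n^{o(1)}$ with $\gamma<e^-$ is possible.

**Dependencies on input parameters.** For bounded $\Lambda$, as in the missing-data application, (i) replaces the claimed $d^2\log^2n$ by $\tilde O(\log n)$. A factor of $\log n$ is needed in general (Remark 5.2). Our leading factor is $(2km)^{O(km)}$, which matches the one claimed in [1] when $m\le(2k)^{O(1)}$.

### 1.5 Novel technique: counting the scales of an isolated family

We bound the size of a family in which each set has a query that is far from it and close to all the others. Pigeonhole steps turn the lines into stars, one label at a time. Once a star exists, what matters is the scale of its distance from each center, and about $\Lambda$ scales are relevant.

Fixing all these scales would lose a factor of $\Lambda^{km}$. A minimum spanning tree on the centers leaves only $k+m-1$ scales. Moreover, the scales of the stars need only vary monotonically together. When two stars have the same nearest center, the triangle that they form with it determines one scale at no cost in $\Lambda$. With $k$ centers this must happen regularly, which gives the exponent $e^+$.

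## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are binary, and hidden constants may depend on $z$. Put
$$\alpha=70k,\qquad\beta=2\alpha+1,\qquad n_C(r)=|\{L\in\mathcal L:D(L,C)\ge r\}| .$$

**Definition 2.1 (Isolated family).** A subfamily $(L_i)_{i\in I}$ is *isolated* if each $i\in I$ has a query $C_i$ and a radius $r_i>0$ such that
$$D(L_i,C_i)>\alpha r_i,\qquad D(L_j,C_i)\le r_i\quad\text{for all }j\in I\setminus\{i\}.$$
The largest size of an isolated subfamily is denoted by $\operatorname{iso}(\mathcal L)$.

**Definition 2.2 (Depth bound).** A function $s:\mathcal L\to(0,\infty)$ is a *depth bound* if $s(L)\,n_C(D(L,C)/\beta)\ge1$ whenever $D(L,C)>0$.

Since $\operatorname{cost}(C)\ge r^zn_C(r)$, a depth bound controls sensitivity:
$$D(L,C)^z\le\beta^zs(L)\operatorname{cost}(C).\tag{1}$$

Let $Q_\ell$ be the linear projection orthogonal to the direction of $\ell$. Then $\operatorname{dist}(\ell,c)=\|Q_\ell(c-p)\|$ for any $p\in\ell$, and $\sin\angle(\ell,\ell')=\|Q_\ell-Q_{\ell'}\|$. In particular, sines satisfy the triangle inequality. For all points $b,c$ it also follows that
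$$\operatorname{dist}(\ell',c)\le\operatorname{dist}(\ell',b)+\operatorname{dist}(\ell,b)+\operatorname{dist}(\ell,c)+\|c-b\|\sin\angle(\ell,\ell').\tag{2}$$

We use the following standard results.

**Fact 2.3 ([15, 16]).** Any $p$ polynomials of degree at most two in $q$ variables have at most $(O(1+p/q))^q$ sign patterns. Satisfiability of a Boolean formula in their signs can be decided with $(2p)^{O(q)}$ arithmetic operations and evaluations of the formula.

**Fact 2.4.** Let $\mathcal F$ be a class of $[0,1]$-valued functions, each of mean at most $\nu\le1$. Let $x_1,\dots,x_N$ be i.i.d., and put $\mu=N\nu$ and $Z=\sup_{f\in\mathcal F}|\sum_i(f(x_i)-\mathbb Ef)|$. Let $\xi_i$ be independent uniform signs.

(a) (Symmetrization; see [17].) $\mathbb EZ\le2\,\mathbb E\sup_f|\sum_i\xi_if(x_i)|$.

(b) (Dudley's chaining bound; see [17].) Let $V\subseteq\mathbb R^N$ lie in the ball of radius $R$ about the origin, and have Euclidean covering numbers $\mathcal N(w)$. For $0<w_0\le R$,
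$$\mathbb E\sup_{x\in V}|\langle\xi,x\rangle|=O\Big(w_0\sqrt N+\int_{w_0}^R\sqrt{\log(2\mathcal N(w))}\,dw\Big).$$

(c) (Bousquet's inequality; see [17].) With probability at least $1-\delta$, we have $Z\le2\mathbb EZ+O(\sqrt{\mu\log(1/\delta)}+\log(1/\delta))$.

(d) ([18].) If $\mathcal F$ has pseudo-dimension $p$, and $\mu\ge c\varepsilon^{-2}(p\log(2/\nu)+\log(1/\delta))$ for a large constant $c$, then $Z\le\varepsilon\mu$ with probability at least $1-\delta$.

## 3 Sensitivity

### 3.1 Isolated families

The next theorem is the main technical result. It is proved in Appendix B.1.

**Theorem 3.1.** $\operatorname{iso}(\mathcal L)\le(2km)^{O(km)}\Lambda^{e^+}$.

### 3.2 Line-sets

Call $L$ *flagged* in a group $\mathcal G\ni L$ if there are a radius $r>0$ and a query $C$, with all centers on lines of $\mathcal G$, such that $D(L,C)>\alpha r$ and $D(L',C)\le r$ for all other $L'\in\mathcal G$. The flagged members of a group form an isolated family.

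**Overview of Algorithm 1.** If a set is among the few most expensive for some query, it is likely to be flagged in a small random group. Sets that are rarely flagged can therefore receive a small value of $s$. The variable $T$ is a guess for $\operatorname{iso}(\mathcal L)$, so $\Lambda$ need not be known.

> **Algorithm 1:** DEPTH$(\mathcal L,k,\delta)$
>
> 1. Set $T:=1$ and $R:=\lceil8\ln(4n^2/\delta)\rceil$.
> 2. Set $X:=\mathcal L$.
> 3. While $x:=|X|>16T$:
>    - Run $R$ independent trials. In each, partition $X$ uniformly at random into $\lfloor x/(8T)\rfloor$ groups whose sizes differ by at most one, and find the flagged sets.
>    - If some group has more than $T$ flagged sets, double $T$ and go to Line 2.
>    - Remove from $X$ each $L$ that was flagged in fewer than $R/4$ trials, and set $s(L):=32T/x$.
> 4. Set $s(L):=1$ for the remaining sets, and return $s$.

**Lemma 3.2.** With probability at least $1-\delta/2$, Algorithm 1 returns a depth bound. Its output always satisfies $\sum_Ls(L)\le64\operatorname{iso}(\mathcal L)\log(2n)$. Its running time is $nd\log(n/\delta)\,(2km\operatorname{iso}(\mathcal L))^{O(k)}$.

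## 4 From Sensitivity to Coreset

**Overview of Algorithm 2.** We sample in proportion to $s$. The sample size $N$ depends on $S=\sum_Ls(L)$ and is given in (3) of Appendix A.

> **Algorithm 2:** CORESET$(\mathcal L,k,\varepsilon,\delta)$
>
> 1. Set $s:=$ DEPTH$(\mathcal L,k,\delta)$. If $N\ge n$, return $\mathcal L$ with unit weights.
> 2. Draw $N$ sets independently, choosing $L$ with probability $s(L)/S$.
> 3. Return the sample, adding weight $S/(Ns(L))$ for each draw of $L$.

**Theorem 4.1.** Let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, Algorithm 2 returns an $\varepsilon$-coreset of size at most
$$(2km)^{O(km)}\,\frac{\Lambda^{e^+}\log n}{\varepsilon^2}\Big(\log^3\frac{\Lambda\log n}{\varepsilon}+\log\frac1\delta\Big).$$
Its running time is $nd\log(n/\delta)\,(2km)^{O(k^2m)}\Lambda^{O(k(k+m))}$.

**Theorem 4.2.** Let $\varepsilon,\delta\in(0,1/2]$. With a suitable sample size of at most
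$$(2km)^{O(km)}\,\frac{\Lambda^{e^+}\log n}{\varepsilon^2}\Big(d\log(2\Lambda\log n)+\log\frac1\delta\Big),$$
the output of Algorithm 2 has the following property with probability at least $1-\delta$. It approximates $\sum_L\operatorname{lip}(D(L,C))$ within $1\pm\varepsilon$ for every query $C$ and every continuous non-decreasing function $\operatorname{lip}$ with $\operatorname{lip}(0)=0$ and $\operatorname{lip}(\lambda x)\le\lambda^z\operatorname{lip}(x)$ for all $\lambda\ge1$.

## 5 Lower Bounds

**Theorem 5.1.** Fix $k\ge1$, $m\ge2$ and $z>0$. For every $n\ge2$ there is a planar input of $n$ sets, with $\Lambda=O(n^{1/e^-}\log n)$, such that every $\frac12$-coreset contains all $n$ sets. Moreover, any encoding of its subfamilies from which all costs can be recovered within $1\pm\frac12$ needs $\Omega(n)$ bits in the worst case.

The proof is in Appendix C. The theorem contradicts [1, Theorem 4.1].

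One false step there is [1, Lemma 3.3], which asserts sensitivity $O(k/n)$ for $\Theta(n)$ of any $n$ colored sets under weighted centers. Take the colored pairs $P_j=(3^{-j},3^j)$ on the real line. Place one center of each color at $0$, with weights $3^i$ and $3^{-i}$ respectively. Then $P_j$ costs $3^{-|i-j|}$, so every $P_i$ has sensitivity above $1/2$.

**Remark 5.2.** The factor $\log n$ cannot be deleted from Theorem 4.1, even for $k=1$, $m=2$ and $\Lambda=1$. For $j\in[J]$, take $20^j$ copies of $\{x=0,\ y=-20^{-2j/z}\}$. At the center $(20^{-2i/z},0)$, the $j$th group costs $20^{-i-|i-j|}$. The other groups together thus cost less than $1/9$ of group $i$. A $\frac12$-coreset must give each group less than twice its original weight, so it cannot omit a group. There are $J=\Omega(\log n)$ groups.

## 6 Conclusion and Future Work

For fixed $k$ and $m\ge2$, line-sets have small coresets when their angular precision is moderate, and may have none otherwise. We have not determined whether the exponent is $e^-$ or $e^+=e^-+1$ when $k$ does not divide $m-2$. We do not claim that the factor $(2km)^{O(km)}$, or the joint dependence on $\Lambda$, $\log n$ and $\varepsilon$, is optimal. Finally, our hard inputs have widely spread positions, so the exponent may be smaller when positions also lie on a small grid.

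## A Sensitivity Coresets

Fix a depth bound $s$ with sum $S$, and put $\Gamma=\beta^zS$. For a query of positive cost, define
$$f_C(L)=\frac{D(L,C)^z}{\beta^zs(L)\operatorname{cost}(C)} .$$
By (1), $f_C$ takes values in $[0,1]$. Its mean under the sampling distribution is $1/\Gamma$. Queries of cost zero are preserved by every sample.

**Lemma A.1.** Fix sampled sets $L_1,\dots,L_N$ and $0<\eta\le1/18$. The queries of positive cost can be divided into $\exp(O(k\eta^{-2}\log(2kmN)))$ classes so that, for $C,C'$ in one class and all $i$,
$$|f_C(L_i)-f_{C'}(L_i)|\le O(\eta)\big(f_C(L_i)+f_{C'}(L_i)\big)+1/N .$$

*Proof.* Write each of the at most $mN$ sampled lines as $\ell=p_\ell+\mathbb Rw_\ell$, with $\|w_\ell\|=1$. Consider one center $c$. Let $g$ be its nearest sampled line, and let $p=p_g+xw_g$ be its projection onto $g$. Write $c=p+\rho y$ with $\rho\ge0$ and $\|y\|=1$.

For a sampled line $\ell$, put $h_\ell(x)=Q_\ell(p_g-p_\ell)+xQ_\ell w_g$. Then
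$$\operatorname{dist}(\ell,c)^2=\|h_\ell(x)\|^2+2\rho\langle h_\ell(x),y\rangle+\rho^2\big(1-\langle w_\ell,y\rangle^2\big).$$
By the choice of $g$, we have $\rho\le\operatorname{dist}(\ell,c)$ and $\|h_\ell(x)\|=\operatorname{dist}(\ell,p)\le2\operatorname{dist}(\ell,c)$.

For each $\ell$, take $w_\ell$ and an orthonormal basis of the span of $Q_\ell(p_g-p_\ell)$ and $Q_\ell w_g$. Together these form a set $V_g$ of at most $3mN$ unit vectors.

Start with $y'=0$. While some $w\in\pm V_g$ has $\langle y-y',w\rangle>\eta$, add $\eta w$ to $y'$. Each step decreases $\|y-y'\|^2$ by more than $\eta^2$, so there are at most $\eta^{-2}$ steps. Hence the final pair $(g,y')$ has at most $mN(6mN+1)^{\eta^{-2}}$ possible values.

Replace $y$ by $y'$ in the formula above, and call the result $q_\ell(x,\rho)$. For fixed $(g,y')$ this is a quadratic polynomial, and
$$|q_\ell(x,\rho)-\operatorname{dist}(\ell,c)^2|\le2\sqrt2\,\eta\rho\|h_\ell(x)\|+3\eta\rho^2\le9\eta\operatorname{dist}(\ell,c)^2 .$$

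List the query as $k$ centers, repeating some if needed. First classify queries by their $k$ pairs $(g,y')$. Let $\tilde f_C$ be $f_C$ with the squared distances in its numerator replaced by the values $q_\ell$. Since $f_C\le1$, we have $\min(1,\tilde f_C)=(1\pm O(\eta))f_C$.

Now put $\lambda=\operatorname{cost}(C)^{2/z}$. Refine the classes by the signs of
$$q_\ell(x,\rho)-\lambda\big(\beta^zs(L_i)\,j/N\big)^{2/z}$$
for all centers, all $i,j\in[N]$ and all $\ell\in L_i$. These are at most $kmN^2$ quadratic polynomials in $2k+1$ variables. By Fact 2.3 they have $(2kmN)^{O(k)}$ sign patterns. A pattern determines each $\min(1,\tilde f_C(L_i))$ to within $1/N$. ∎

*Proof of Theorem 4.1.* Assume that $s$ is a depth bound, and that $N$ exceeds a large constant. Put $\mu=N/\Gamma$ and
$$Z=\sup_C\Big|\sum_if_C(L_i)-\mu\Big|,\qquad Y=\max\Big\{1,\ \sup_C\sum_if_C(L_i)\Big\}.$$
The output is an $\varepsilon$-coreset if $Z\le\varepsilon\mu$.

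Condition on the sample. The vectors $(f_C(L_i))_i$ have norm at most $\sqrt Y$. For $\eta\ge N^{-1/2}$, each class in Lemma A.1 has Euclidean diameter $O(\eta\sqrt Y)$. Thus, for some $w_0=\Theta(\sqrt{Y/N})$,
$$\log\mathcal N(w)=O\big(kYw^{-2}\log(2kmN)\big)\qquad(w_0\le w\le\sqrt Y).$$
By Fact 2.4(a,b), with $K=O(\sqrt{k\log(2kmN)}\,\log N)$,
$$\mathbb EZ\le K\,\mathbb E\sqrt Y\le K\sqrt{1+\mu+\mathbb EZ}.$$
Hence $\mathbb EZ=O(K\sqrt\mu+K^2)$.

By Fact 2.4(c), $Z\le\varepsilon\mu$ with probability at least $1-\delta/2$, once $\mu$ is a large enough multiple of $\varepsilon^{-2}(K^2+\log(1/\delta))$. This holds for
$$N=\Big\lceil c\,\Gamma\varepsilon^{-2}\Big(k\log^3\frac{km\Gamma}\varepsilon+\log\frac1\delta\Big)\Big\rceil\tag{3}$$
with a large constant $c$. Here we used $k\log^3y=O(k\log^3(2k)+y)$ for $y=\log(1/\delta)$. Lemma 3.2 and Theorem 3.1 now give the stated probability, size and time. ∎

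*Proof of Theorem 4.2.* For $r>0$ with $n_C(r/\beta)>0$, put
$$g_{C,r}(L)=\frac{\mathbf 1[D(L,C)\ge r]}{s(L)\,n_C(r/\beta)} .$$
By Definition 2.2 these functions take values in $[0,1]$, and their means are at most $1/S$.

Whether $g_{C,r}(L)$ exceeds a given threshold is determined by the signs of $km+1$ polynomials of degree at most two. Their $dk+2$ variables are $C$, $r$ and $1/n_C(r/\beta)$. By Fact 2.3, the pseudo-dimension is $O(dk\log(2km))$.

Apply Fact 2.4(d) with error $\varepsilon\beta^{-z}$. For all $C$ and $r>0$, the sample's weighted estimate of $n_C(r)$ then has error at most $\varepsilon\beta^{-z}n_C(r/\beta)$. This is trivial when $n_C(r/\beta)=0$. Integrating against the measure $d\operatorname{lip}(r)$ bounds the error in the total loss by
$$\varepsilon\beta^{-z}\sum_L\operatorname{lip}(\beta D(L,C))\le\varepsilon\sum_L\operatorname{lip}(D(L,C)).$$
The size follows from Lemma 3.2 and Theorem 3.1. ∎

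## B Algorithms Correctness

### B.1 Proof of Theorem 3.1

Let $(L_i,C_i,r_i)_{i\in I}$ be an isolated family. Label the lines $\ell_i^1,\dots,\ell_i^m$ and the centers $c_i^1,\dots,c_i^k$, with repetitions if needed. Round each $r_i$ up to a power of two. Then
$$D(L_j,C_i)\le r_i\quad(j\ne i),\qquad D(L_i,C_i)>35k\,r_i.\tag{4}$$
We shrink a set $X\subseteq I$ by pigeonhole steps until one index remains. A step *costs* $F$ if it keeps at least a $1/F$ fraction of $X$. The product of the costs bounds $|I|$. Below, "constant" means independent of $i\in X$.

**Levels.** Put $\kappa=\lceil\log k\rceil$ and $H=\Lambda+\kappa+5$. Let $\operatorname{lev}_i(x)$ be the least $a\in\{0,\dots,H-1\}$ with $x\le2^ar_i$, or $H$ if there is none. Thus a level $a<H$ implies $x\le2^ar_i$, and a level $a>0$ implies $x>2^{a-1}r_i$.

**The tree of centers.** For each $i$, take a minimum spanning tree on $[k]$ under the lengths $\|c_i^t-c_i^{t'}\|$. At cost $(2k)^k$, make both the tree and its set of level-$H$ edges constant. Deleting these edges leaves $q$ components, which we call *clusters*. At cost $H^{k-q}$, make the levels of all other edges constant.

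Let $\omega(t,t')$ be the largest level on the tree path from $t$ to $t'$, with $\omega(t,t)=0$.

Let $b$ be a point whose nearest center in $C_i$ is $c_i^\tau$, and let $t\in[k]$. Let $g$ be the maximum of $\|b-c_i^\tau\|$ and the edge lengths on the path from $\tau$ to $t$. Then
$$g/2\le\|b-c_i^t\|\le kg.\tag{5}$$
The upper bound is the triangle inequality. For the lower bound, $\|b-c_i^\tau\|\le\|b-c_i^t\|$. Also, by minimality of the tree, each edge on the path has length at most $\|c_i^\tau-c_i^t\|\le2\|b-c_i^t\|$.

**Stars.** During the process, some labels $u\in[m]$ become *stars*. A star has an *apex* $b_u$ and an *owner* $\tau(u)\in[k]$ such that:

- $\operatorname{dist}(\ell_i^u,b_u)\le r_j$ for all $i,j\in X$;
- $c_i^{\tau(u)}$ is a nearest center of $C_i$ to $b_u$, for all $i\in X$.

Its *height* is the function $a_i(u)=\operatorname{lev}_i(\|b_u-c_i^{\tau(u)}\|)$. By (5),
$$-1\le\operatorname{lev}_i(\|b_u-c_i^t\|)-\max\{a_i(u),\omega(\tau(u),t)\}\le\kappa.\tag{6}$$

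**The invariant.** We keep $X$ in one of two states. Both are preserved by passing to nonempty subsets.

- *State A.* For every star $u$, either $a_i(u)$ or $a_i(u)+\log r_i$ is constant. Some clusters are *marked*. Each marked cluster contains the owner of a star whose height is a constant below $H$.
- *State B.* The radius $r_i$ is constant. There is a nonempty set of *floating* stars, whose heights lie strictly between $0$ and $H$ and differ from one another by constants. All other heights are constant.

We start in State A, with no stars and no marks.

The *leader* is an index $j\in X$ of smallest radius in State A, or of largest floating height in State B. In both cases,
$$r_j\le r_i\quad\text{and}\quad a_i(u)\le a_j(u)\qquad\text{for all }i\in X\text{ and all stars }u.\tag{7}$$

**A round.** While $|X|\ge2$, let $j$ be the leader. By (4), every other $i\in X$ has a pair $(t,u)$ with $\operatorname{dist}(\ell_i^u,c_j^t)\le r_j$. Discard $j$ and keep the indices that have the most frequent pair. This costs $2km$.

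If $u$ is not yet a star, make it one, with apex $c_j^t$. The apex condition follows from (7). We will fix its owner and restore the invariant after bounding the number of rounds.

**Lemma B.1.** After $u$ has become a star, each pair $(t,u)$ is chosen at most once. Hence there are at most $km+m$ rounds.

*Proof.* Suppose it is chosen with leader $j$ and later with leader $j'$. Let $i$ survive the later round. Write $\ell=\ell_i^u$, $\ell'=\ell_{j'}^u$ and $b=b_u$. Put
$$h=\operatorname{lev}_j(\|b-c_j^t\|),\qquad h'=\operatorname{lev}_{j'}(\|b-c_{j'}^t\|).$$
Applying (6) and (7) in the earlier round gives $h'\le h+\kappa+1$.

Both $\ell$ and $\ell'$ pass within $r_j$ of $b$ and within $r_j$ of $c_j^t$. If $h>0$, each makes an angle of sine at most $2r_j/\|b-c_j^t\|<4\cdot2^{-h}$ with the segment between these points. Hence
$$\sin\angle(\ell,\ell')\le8\cdot2^{-h}\le2^{\kappa+4-h'},$$
which is also true when $h=0$.

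If $h'=H$, the sine is below $2^{-\Lambda}$, so the lines are parallel. If $h'<H$, then $\|b-c_{j'}^t\|\le2^{h'}r_{j'}$. In either case,
$$\|b-c_{j'}^t\|\sin\angle(\ell,\ell')\le2^{\kappa+4}r_{j'}\le32k\,r_{j'} .$$
Now apply (2) with $c=c_{j'}^t$. Its first three terms on the right are each at most $r_{j'}$. So $\operatorname{dist}(\ell',c_{j'}^t)\le35k\,r_{j'}$, contradicting (4). ∎

**Inserting a star.** Let $b$ be the new apex. At cost $k$, make its owner $\tau$ constant. Write $a_i$ for its height. At cost $3$, arrange that one of $a_i=0$, $a_i=H$ and $0<a_i<H$ holds throughout $X$. In the first two cases the height is constant and the invariant holds. Assume the third case.

**Lemma B.2.** Let $u'$ be an older star such that $p_i=\max\{a_i(u'),\omega(\tau(u'),\tau)\}<H$ for all $i\in X$. At cost $11k$, one of the following can be made constant:
$$a_i-p_i,\qquad a_i+\log r_i,\qquad p_i+\log r_i .$$

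*Proof.* Put $x=\|b-c_i^\tau\|$, $x'=\|b_{u'}-c_i^\tau\|$ and $w=\|b-b_{u'}\|$. These are the sides of a triangle, and $w$ does not depend on $i$.

We have $2^{a_i-1}r_i<x\le2^{a_i}r_i$. By (5), $x'\le k2^{p_i}r_i$, and $x'>2^{p_i-2}r_i$ if $p_i>0$. There are three cases.

- If $-2\le a_i-p_i\le\kappa+1$, then $a_i-p_i$ has at most $\kappa+4$ values.
- If $a_i-p_i\ge\kappa+2$, then $x>2x'$, so $x/2\le w\le3x/2$. The power of two $2^{a_i}r_i$ then lies in $[2w/3,4w)$, and has at most $3$ values.
- If $a_i-p_i\le-3$, then $p_i>0$ and $x'>2x$, so $x'/2\le w\le3x'/2$. The power of two $2^{p_i}r_i$ then lies in $[2w/(3k),8w)$, and has at most $\kappa+4$ values.

This divides $X$ into at most $2\kappa+11\le11k$ classes. ∎

Exactly one of the following four cases applies.

**(A1)** *State A, and the cluster of $\tau$ is unmarked.* At cost $H$, make $a_i$ constant. Mark the cluster.

**(A2)** *State A, and the cluster of $\tau$ is marked.* Apply Lemma B.2 to the star that marks it, so that $p_i$ is constant. The first two outcomes preserve State A. In the third, $r_i$ becomes constant, and hence so do all older heights. We then enter State B with the new star as the only floating star. Call this a *reset*.

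**(B1)** *State B, and no floating star has owner $\tau$.* At cost $2H$, make the difference between $a_i$ and one floating height constant. The new star floats.

**(B2)** *State B, and a floating star $u'$ has owner $\tau$.* Apply Lemma B.2, where now $p_i=a_i(u')$. In the first outcome the new star floats. In the second its height is constant. In the third all older heights become constant, and the new star is the only floating star. This is also called a reset.

**Counting.** Case (A1) occurs at most $q$ times. Let $P$ be the number of occurrences of (B1), and let $F$ be the number of resets.

After a reset, the floating stars have one owner. Each occurrence of (B1) adds a new owner, and owners are removed only by resets. Hence $P\le(k-1)F$. The first star causes neither a reset nor (B1), so $P+F\le m-1$. Therefore
$$kP\le(k-1)(P+F)\le(k-1)(m-1).$$
Including the initial tree step, a factor of at most $2H$ is paid at most $(k-q)+q+P\le e^+$ times. Multiplying all the costs gives
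$$|I|\le(2k)^k\,(2km)^{km+m}\,(33k^2)^m\,(2H)^{e^+}.$$
Since $H\le(\kappa+6)\Lambda$ and $e^+\le k+m$, the theorem follows. ∎

### B.2 Correctness of Algorithm 1

*Proof of Lemma 3.2.* **Sum.** The guess $T$ doubles only when $T<\operatorname{iso}(\mathcal L)$, so always $T\le2\operatorname{iso}(\mathcal L)$. In a completed iteration, each trial flags at most $x/8$ sets. Hence at most $x/2$ sets remain. Each iteration adds at most $32T$ to the sum, and Line 4 adds at most $16T$. This gives the stated bound.

**Depth.** Groups have between $8T$ and $16T$ members. Suppose that $L\in\mathcal G$ has a query $C$ with $D(L',C)<D(L,C)/\beta$ for all other $L'\in\mathcal G$. We claim that $L$ is flagged.

Choose $r_0>0$ that is at least all these distances $D(L',C)$ and is below $D(L,C)/\beta$. Discard the centers that are farther than $r_0$ from every line of $\mathcal G$. Move each remaining center to its nearest point on a line of $\mathcal G$. The other sets are now within $2r_0$ of the query, while $L$ is farther than $(\beta-1)r_0=\alpha\cdot2r_0$. This proves the claim.

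Fix an iteration, and a set $L\in X$ for which the value $32T/x$ would violate Definition 2.2. Some query $C$ then has $n_C(D(L,C)/\beta)<x/(32T)$. Each other set counted here falls in the group of $L$ with probability at most $16T/x$. By the claim, $L$ is flagged in each trial with probability at least $1/2$. By Hoeffding's inequality, it is removed with probability at most $\exp(-R/8)$.

There are at most $n$ guesses $T$, and at most $2n$ pairs of a set and an iteration per guess. A union bound gives failure probability at most $\delta/2$.

**Running time.** To test whether $L$ is flagged, try all assignments of a line of $\mathcal G$ to each center. There are at most $(16Tm)^k$ assignments. For each, the unknowns are $r$ and the $k$ positions along the lines. The condition is a Boolean formula in $O(kmT)$ quadratic inequalities, each computed in $O(d)$ time. By Fact 2.3, one test takes $d(2kmT)^{O(k)}$ time. Each guess $T$ needs at most $2nR$ tests, and summing over the guesses gives the bound. ∎

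## C Proof of Theorem 5.1

**Indices.** Put $B=\lceil(kn)^{1/e^-}\rceil$ and $M=\lceil6(9n)^{1/z}\rceil$. Write $m-2=m_1+\dots+m_k$, with $0\le m_t\le m_*:=\lceil(m-2)/k\rceil$. The *rank* of a word over $[B]$ is its lexicographic position among words of the same length, starting from $0$.

An index is a tuple $(a,b_1,\dots,b_k)$ with $a\in[B]^k$ and $b_t\in[B]^{m_t}$. The sum $\sum_t\operatorname{rank}(b_t)$ has at most $kB^{m_*}$ values. Some value is therefore shared by at least $B^{k+m-2-m_*}/k=B^{e^-}/k\ge n$ indices. Keep $n$ of them.

**Sets and queries.** For one index, and for $t\in[k]$ and $u\in[m_t]$, put
$$r=M^{\operatorname{rank}(a)},\qquad E_t=B(m+t-1)+a_t,\qquad F_{t,u}=B(u-1)+b_{t,u}.$$
The integers $E_t$ increase strictly with $t$, the integers $F_{t,u}$ increase strictly with $u$, and $1\le F_{t,u}<E_t$. Define, with empty sums equal to zero,
$$\sigma_t=\sum_{j\le t}M^{-E_j},\qquad x_{t,u}=rM^{E_t}\Big(1+\sum_{j\le u}M^{-F_{t,j}}\Big),\qquad x_t=x_{t,m_t}.$$
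Thus $rM^{E_t}\le x_{t,u}\le2rM^{E_t}$ for $0\le u\le m_t$.

The set of this index consists of the lines $y=-r$ and $y=\sigma_kx$, and the $m-2$ lines
$$\ell_{t,u}:\quad y=\sigma_{t-1}x-M^{F_{t,u}-E_t}(x-x_{t,u-1}).$$
Its query consists of the $k$ centers $c^t=(x_t,\sigma_{t-1}x_t)$.

All slopes lie in $[-1,1]$ and are integer multiples of $M^{-B(m+k)}$. The sine of any nonzero angle is thus at least $M^{-B(m+k)}/2$, so $\Lambda=O(n^{1/e^-}\log n)$. Also, the distance from a point to any of these lines is between $1/\sqrt2$ and $1$ times the vertical gap.

**A set is far from its own query.** We show that every vertical gap is at least $r$. For $y=-r$ this holds because the centers have $y\ge0$. For $y=\sigma_kx$, the gap at $c^t$ is $(\sigma_k-\sigma_{t-1})x_t\ge r$. For $\ell_{t,u}$ and a center $c^j$ there are three cases.

- If $j=t$, the gap is $M^{F_{t,u}-E_t}(x_t-x_{t,u-1})\ge r$.
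- If $j<t$, then $x_j\le x_{t,u-1}$. The line passes above $c^j$ by at least $(\sigma_{t-1}-\sigma_{j-1})x_j\ge M^{-E_j}x_j\ge r$.
- If $j>t$, then $x_j\ge x_{t,u-1}$. The line passes below $c^j$ by at least $(\sigma_{j-1}-\sigma_{t-1})x_j\ge M^{-E_t}x_j\ge r$.

**Every other set is close to this query.** Use primes for another index.

- If $a'$ precedes $a$, then the line $y=-r'$ is within $r/M$ of $c^1$, which lies on the $x$-axis.
- If $a'$ follows $a$, let $t$ be the first position where they differ. Then $0\le\sigma'_k-\sigma_{t-1}\le2M^{-E_t-1}$. So the line $y=\sigma'_kx$ is within $4r/M$ of $c^t$.
- If $a'=a$, then some $b'_t$ precedes $b_t$, because the rank sums are equal. Let $u$ be the first position where these words differ. Then $x'_{t,u-1}=x_{t,u-1}$ and $F'_{t,u}\le F_{t,u}-1$. The gap between $\ell'_{t,u}$ and $c^t$ is at most $2rM^{F'_{t,u}-F_{t,u}}\le2r/M$.

**No set can be omitted.** Number the sets $L_i$ and their queries $C_i$, and put $w_i=D(L_i,C_i)^z>0$. We have shown that
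$$D(L_j,C_i)^z\le(6/M)^zw_i\le\frac{w_i}{9n}\qquad(j\ne i).$$
Hence $w_i\le\operatorname{cost}(C_i)\le\frac{10}9w_i$.

In a $\frac12$-coreset, the query $C_j$ forces $v(L_j)<2$ for each retained $L_j$. If $L_i$ were omitted, the estimate at $C_i$ would be at most $2w_i/9<\operatorname{cost}(C_i)/2$, a contradiction.

Finally, a subfamily costs at least $w_i$ at $C_i$ if it contains $L_i$, and at most $w_i/9$ otherwise. Estimates within $1\pm\frac12$ therefore distinguish all $2^n$ subfamilies, which requires $\Omega(n)$ bits. ∎
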